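# GLOBAL OPTIMIZATION BEYOND THE ORACLE REGIME FOR MINIMAX CONCAVE PENALIZED LEAST SQUARES WITH SPARSE RIESZ DESIGNS AND SMOOTHED COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least squares with the minimax concave penalty (MCP) in the range where it is equivalent to best subset selection with a price $\tau^2/2$ per variable. Existing polynomial-time guarantees in this range assume strong signals, so that the global solution is the oracle solution. We replace signal strength by the assumption that the $s$ nonzero coefficients have densities bounded by $1/\omega$. Consider any design satisfying the sparse Riesz condition, subgaussian noise, and $\tau$ above a multiple of the universal threshold. We prove that, with probability $1-O(s\tau^2/\omega^2+1/p)$, the global solution is the only model in a large sub-level set that no addition, deletion or swap of a variable improves. Swap search started from the Lasso then finds it exactly in polynomial time. For a fixed ratio of $\omega$ to the noise level, $n\gg s\ln p$ samples suffice, whereas the oracle property can require order $s^2\ln p$. No incoherence is assumed. The condition $s\tau^2/\omega^2\to0$ is sharp for this class of designs: when the ratio is large, local search of any fixed order can have exponentially many local minima.

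**Keywords.** Best subset selection; Global optimization; Local search; Minimax concave penalty; Smoothed analysis.

## 1. Introduction

This paper asks whether local methods can reach the global minimum of a folded concave penalized problem when that minimum is not the oracle solution.

Specifically, let $Y=X\beta^{true}+W$, where $X\in\mathbb R^{n\times p}$ is fixed, $W$ is noise, and $\beta^{true}$ vanishes outside a fixed unknown set $S$ of size $s\ge1$. With the MCP of [19], the problem is

$$\min_\beta\Big[\mathscr Q(\beta):=\mathscr L(\beta)+\sum_{j=1}^pP_\lambda(|\beta_j|)\Big],\tag{1.1}$$

where $\mathscr L(\beta)=\|Y-X\beta\|^2/(2n)$ and $P_\lambda(u)=\int_0^u(\lambda-v/a)_+\,dv$. We work in the range $a\max_j\|X_j\|^2/n<1$. There (1.1) has the same minimizers as the best subset objective $\mathscr L(\beta)+\frac{\tau^2}2\|\beta\|_0$, where

$$\tau:=\lambda\sqrt a.$$

Problems of this kind are strongly NP-hard [5], and the global method of [12] takes exponential time in the worst case.

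Hernandez, Lee, Tong and Liu [11], building on [13], showed that statistical instances can be much easier. They treat generalized linear models in the corresponding range of $a$. With high probability, all points of a certain sub-level set that satisfy the significant subspace second-order necessary conditions (S³ONC) are globally optimal. Their proof identifies both the local and the global solution with the oracle solution, the unpenalized fit on $S$. It therefore needs every nonzero coefficient to be large. Signal strength plays the same role for the local linear approximation [6], for swap algorithms [9, 17] and for splicing [22]. A second route to global optimality makes the concavity $1/a$ smaller than the restricted curvature of the loss [14, 19, 21]. That is impossible in our range of $a$.

A minimal signal condition fails for the most ordinary random signals. Let the nonzero coefficients be uniform on $[-1,1]$ and let the noise have unit variance. Then order $s\sqrt{\ln p/n}$ coefficients lie near or below the selection threshold. Until $n$ has order $s^2\ln p$, the global solution omits some of them, and deciding which ones is a combinatorial problem.

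We show that local search solves this problem exactly once $n\gg s\ln p$, for every design with bounded sparse condition number. Correlations between columns may be of constant size. More generally, for coefficients with densities bounded by $1/\omega$, the landscape is governed by $s\tau^2/\omega^2$. Under the assumptions of Section 2, we prove the following.

- If this ratio is small, then with high probability a large sub-level set contains exactly one swap-stable model, and it is globally optimal (Theorem 3.1). It is found in polynomial time (Corollary 3.1).
- If the ratio and $\omega/\tau$ are both large, some nearly orthogonal designs have exponentially many local minima of any prescribed order (Theorem 3.2).
- If $\omega$ is a small constant times $\tau$, the problem is NP-hard under randomized reductions (Proposition 3.1).

The threshold has a simple explanation. The weak coefficients form a random subset of $S$ of density about $\tau/\omega$. They interact through the inverse Gram matrix on $S$, whose squared Frobenius norm is $O(s)$. Its off-diagonal part on the weak set therefore has expected squared norm $O(s\tau^2/\omega^2)$. The proof must also control the $p-s$ null variables, whose coefficients are not random and which may imitate omitted signals collectively. We confine them to small clusters and remove them by a swap.

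The bounded-density model comes from smoothed analysis [2, 15], and the good conditioning of random subsets of columns is a familiar theme [16]. Swap optimality conditions were developed in [1, 10]. Our uniqueness argument adapts the self-avoiding recursions of Weitz [18] and of Gamarnik, Goldberg and Weber [8], who obtain approximation schemes for randomly weighted problems on graphs of bounded degree. We know of no earlier polynomial-time guarantee of exact global optimality in our range of $a$ that permits both general correlated designs and many coefficients near the threshold.

Section 2 gives the assumptions, Section 3 the results, and Section 4 concludes. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $G:=X^\top X/n$. Index sets in subscripts denote subvectors and submatrices.

## 2. Setups, Preliminaries, and Assumptions

**2.1. Setups and assumptions.** Fix $\kappa\ge1$ and an integer $k$, and let $p\ge2$.

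(A1) We have $\kappa^{-1}\|v\|^2\le v^\top Gv\le\kappa\|v\|^2$ whenever $\|v\|_0\le k$. Also $aG_{jj}<1$ for all $j$.

(A2) We have $\mathbb P[|\langle W,v\rangle|\ge u]\le2\exp(-u^2/2\sigma^2)$ for all unit vectors $v$ and all $u>0$.

(A3) For each $j\in S$, given $W$ and the other coefficients, the law of $\beta_j^{true}$ restricted to $[-51\kappa^4\tau,51\kappa^4\tau]$ has a density bounded by $1/\omega$.

**Remark 2.1.** The first part of (A1) is the sparse Riesz condition [20], and $\kappa$ can be any constant. Gaussian designs whose covariance eigenvalues are bounded away from $0$ and $\infty$ satisfy it with high probability when $n\gtrsim k\ln p$. An example is the covariance $(0.5^{|j-j'|})$ used in [11]. Assumption (A2) allows discrete noise and zero noise.

**Remark 2.2.** Assumption (A3) holds when the nonzero coefficients are independent of each other and of $W$, with densities at most $1/\omega$. For instance, an adversary may choose $X$, $S$ and the coefficients, after which each coefficient on $S$ receives an independent $N(0,\omega^2)$ perturbation. A deterministic signal with $\min_{j\in S}|\beta_j^{true}|>51\kappa^4\tau$ satisfies (A3) for every $\omega$.

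**2.2. Preliminaries on swap stability.** For $T\subseteq[p]$, let $\beta^T$ minimize $\mathscr L$ among vectors supported in $T$, and put

$$f(T):=\mathscr L(\beta^T)+\tau^2|T|/2.$$

The oracle solution is $\beta^S$. By Lemma A.4, minimizing $f$ is equivalent to solving (1.1).

**Definition 2.1.** A set $T'$ is a *neighbor* of $T$ if $|T'\setminus T|\le1$ and $|T\setminus T'|\le1$. The set $T$ is *swap-stable* if $f(T')\ge f(T)-\tau^2/p^2$ for every neighbor $T'$.

**Remark 2.3.** Suppose that no addition or deletion lowers $f(T)$. Then $|\beta^T_j|\ge\tau/\sqrt{G_{jj}}>a\lambda$ on $T$, and $|\nabla_j\mathscr L(\beta^T)|\le\tau\sqrt{G_{jj}}<\lambda$ off $T$. Hence $\beta^T$ satisfies the S³ONC of [11, 13]. Apart from its tolerance, swap stability strengthens that condition, and it can be checked in polynomial time.

## 3. Main Results

Probabilities refer to $(\beta^{true},W)$. The proofs are in the appendix.

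**Theorem 3.1.** *There is a constant $C_0$, depending only on $\kappa$, with the following property. Suppose that (A1)–(A3) hold with*

$$k\ge C_0s,\qquad\tau\ge C_0\sigma\sqrt{\ln p/n}.\tag{3.1}$$

*Then both statements below hold with probability at least $1-C_0s\tau^2/\omega^2-C_0/p$.*

(a) *Problem (1.1) has a unique global minimizer $\beta^{opt}$. Its support $T^{opt}$ satisfies*
$$\{j:|\beta_j^{true}|>51\kappa^4\tau\}\subseteq T^{opt}\subseteq S.$$

(b) *The set $T^{opt}$ is the only swap-stable set $T$ with $f(T)\le\mathscr Q(\beta^{true})+k\tau^2/8$.*

**Remark 3.1.** The theorem does not depend on how the stable set is found. It permits a sub-optimality gap of order $k\tau^2$, whereas [11, Theorem 3.1] requires a gap below $\tau^2/2$. By Remark 2.2, it also recovers the oracle conclusion under a minimal signal of order $\tau$. On the other hand, [11] covers generalized linear models and needs no upper sparse eigenvalue.

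**Remark 3.2.** Swap stability cannot be replaced by S³ONC. Let $W=0$, and let the normalized columns form mutually orthogonal pairs, each consisting of a signal and a null variable with correlation $0.8$. Suppose that $1.25\tau<|\beta_l^{true}|<1.66\tau$. Replacing $l$ by its partner in the optimal model increases $f$ by less than $\tau^2/2$, and no addition or deletion improves the new model. For independent coefficients uniform on $[-\omega/2,\omega/2]$ with $\omega\ge4\tau$, such an $l$ exists with high probability when $s\tau/\omega\to\infty$.

The sub-level set in Theorem 3.1 can be reached by a convex program.

---

**Swap search**

**Step 1:** Compute $\beta^{Lasso}\in\arg\min_\beta\{\mathscr L(\beta)+\tau\|\beta\|_1\}$, and set $T=\{j:|\beta_j^{Lasso}|>\tau\}$.

**Step 2:** While some neighbor $T'$ has $f(T')<f(T)-\tau^2/p^2$, replace $T$ by any such $T'$.

**Step 3:** Return $\beta^T$.

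---

**Corollary 3.1.** *Under the hypotheses of Theorem 3.1, and with the probability stated there, swap search returns $\beta^{opt}$ after $O(sp^2)$ moves. Each move requires $O(sp)$ least squares fits on $O(s)$ variables. The implied constants depend only on $\kappa$.*

The algorithm uses only $X$, $Y$ and $\tau$. It is a polynomial-time scheme in the sense of [11], with the probability taken over the data.

**Corollary 3.2.** *Under the hypotheses of Theorem 3.1, take $\tau=C_0\sigma\sqrt{\ln p/n}$.*

(a) *Swap search fails with probability at most*
$$C_0^3\,\frac{\sigma^2}{\omega^2}\,\frac{s\ln p}{n}+\frac{C_0}p.$$

(b) *Suppose that the coefficients on $S$ are i.i.d. uniform on $[-\omega/2,\omega/2]$ and independent of $W$, with $\omega\ge4\tau$. Then the oracle solution is globally optimal with probability at most*
$$\exp\Big(-\frac{2C_0\sigma}{\omega\sqrt\kappa}\sqrt{\frac{s^2\ln p}{n}}\Big)+\frac1p.$$

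**Remark 3.3.** Fix $\sigma/\omega$ in the setting of (b). Throughout the range $s\ln p\ll n\ll s^2\ln p$, with probability tending to one, swap search finds the global solution and that solution differs from the oracle. The lower end of this range is the usual sample size for sparse estimation.

The next theorem shows that the ratio $s\tau^2/\omega^2$ cannot be improved, even with larger neighborhoods. Call $T$ *$q$-optimal* if $f(T')\ge f(T)$ whenever $|T\triangle T'|\le q$. For $q\ge2$, such a set is swap-stable.

**Theorem 3.2.** *Fix $q\ge2$ and $\kappa\in(1,2]$. There are $c,C>0$, depending only on $q$ and $\kappa$, with the following property. Suppose that*

$$n\ge s,\qquad\tau\ge C\sigma\sqrt{\ln p/n},\qquad\omega\ge C\tau,\qquad\rho:=s\tau^2/\omega^2\ge C.$$

*Let (A2) hold, and let the coefficients on $S$ be i.i.d. uniform on $[-\omega/2,\omega/2]$ and independent of $W$. There are columns $X_S$, with the eigenvalues of $G_{SS}$ in $[\kappa^{-1},\kappa]$, such that the following holds for any remaining columns orthogonal to them. With probability at least $1-e^{-c\rho}-1/p$, there are at least $2^{c\rho}$ sets that are $q$-optimal, and one of them satisfies*

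$$\min f<f(T)\le\min f+\tau^2/8.$$

Theorem 3.2 concerns the landscape and is not a lower bound for all algorithms. Such a bound does hold for smaller perturbations.

**Proposition 3.1.** *Fix $\kappa>1$ and $0<a<1/\kappa$. There is $c>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm estimates $\min\mathscr Q$ within $cs\tau^2$, with probability at least $2/3$, on every model satisfying (A1)–(A3) and (3.1) with $\omega=c\tau$.*

## 4. Conclusions

Local solutions of MCP-penalized least squares can be globally optimal far outside the oracle regime. Under (A1)–(A3) and (3.1), single swaps suffice when $s\tau^2/\omega^2\to0$, and no fixed neighborhood size removes the spurious minima when this ratio diverges. We have not treated non-quadratic losses or larger values of $a$. The complexity for unrestricted algorithms when $\tau\ll\omega\lesssim\tau\sqrt s$ also remains open.

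## Appendix A

Section A.1 deduces the main results from the three central lemmas of Section A.2. Section A.3 contains standard estimates.

### A.1. Proof of main results

Dividing $Y,\beta,\lambda,\sigma,\omega$ by $\tau$, we assume throughout that $\tau=1$. Unless stated otherwise, $C$ denotes a constant depending only on $\kappa$, and

$$K=50\kappa^4,\qquad r=\lceil200\kappa^6\rceil,\qquad t=\frac1{24\kappa^2r}.$$

Put $H=G_{SS}^{-1}$, and let $b=HX_S^\top Y/n$ be the vector of oracle coefficients. Minimizing $\frac12(\beta-b)^\top G_{SS}(\beta-b)$ subject to $\beta_F=0$ gives

$$f(S\setminus F)=f(S)+\tfrac12b_F^\top(H_{FF})^{-1}b_F-\tfrac12|F|,\qquad F\subseteq S.\tag{A.1}$$

*Proof of Theorem 3.1.* Put $\varepsilon=4K/\omega$. We may assume that $p\ge3\kappa$ and $\varepsilon\sqrt s\le t/(8\Lambda)$, where $\Lambda$ is the constant in (A.6). Otherwise the probability bound is vacuous for large $C_0$.

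Condition on a value of $W$ in the event $\mathscr E$ of Lemma A.5. Then $b-\beta_S^{true}$ is a fixed vector with entries in $[-1,1]$. By (A3), each $b_l$ has conditional density at most $1/\omega$ on $[-K,K]$, given the other entries of $b$.

Mark each $l\in S$ independently with probability $\varepsilon/2$, and let

$$U=\{l\in S:|b_l|\le K\text{ or }l\text{ is marked}\}.$$

Given all other coefficients and marks, the probability of $l\in U$ lies in $[\varepsilon/2,\varepsilon]$. This has two consequences:

- $\mathbb P[I\subseteq U]\le\varepsilon^{|I|}$ for every $I\subseteq S$.
- Given $U$ and the other entries of $b$, each $b_l$ with $l\in U$ has density at most $2/(\omega\varepsilon)=1/(2K)$ on $[-K,K]$.

By Lemma A.1, $U$ is isolated, in the sense of (A.7), except with probability $C\varepsilon^2s$. Assume that it is.

Let $T$ be swap-stable and in the stated sub-level set. Lemma A.6 gives $|T\cup S|\le k$. Lemma A.2 then gives $T=S\setminus F$, with $|b_l|\le K$ for all $l\in F$. In particular, $F\subseteq U$. By (A.1) and block inversion, in the notation of (A.12),

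$$f(T\setminus\{l\})-f(T\cup\{l\})=\frac12\Big(\frac{(b_l-\mu_l)^2}{\nu_l^2}-1\Big),\qquad l\in U.$$

Since $\nu_l\le\kappa$, swap stability implies (A.13) with $\zeta=2\kappa/p^2$. Thus $(F,b)$ is an $\emptyset$-configuration.

Let $E$ be the off-diagonal part of $H_{UU}$. By (A.8), its absolute row sums are at most $t$. Apply Lemma A.3 conditionally on $U$, with $A=\emptyset$. The probability that $U$ is isolated and that two different such sets $T$ exist is at most

$$4\zeta\,\mathbb E|U|+400\kappa^2\,\mathbb E\|E\|_F^2\le\frac{8\kappa}p+400\kappa^2\varepsilon^2\|H\|_F^2\le\frac{8\kappa}p+400\kappa^4\varepsilon^2s.$$

Every minimizer of $f$ is swap-stable. It also lies in the sub-level set, since $\min f=\min\mathscr Q\le\mathscr Q(\beta^{true})$. Together with Lemma A.4, this proves uniqueness and (b). Finally, $l\in S\setminus T^{opt}$ implies $|\beta_l^{true}|\le K+1\le51\kappa^4$. □

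*Proof of Corollary 3.1.* The event used above is contained in $\mathscr E$. By Lemmas A.6 and A.7, every iterate satisfies

$$\mathscr L(\beta^{true})+(|T|-s)/4\le f(T)\le\mathscr L(\beta^{true})+Cs.$$

Hence $|T|=O(s)$, and there are $O(sp^2)$ moves. For large $C_0$ we have $Cs\le k/8$, so Theorem 3.1(b) applies to the final set. □

*Proof of Corollary 3.2.* Part (a) follows by substitution. For (b), condition on $W\in\mathscr E$. The events $|b_l|<\kappa^{-1/2}$ are independent, and each has probability $2/(\omega\sqrt\kappa)$. If one occurs, (A.1) gives $f(S\setminus\{l\})<f(S)$. The oracle solution has support $S$ almost surely, so Lemma A.4 shows that it is then not optimal. □

*Proof of Theorem 3.2.* Put $d=q+1$ and $\theta=1-1/\kappa\le1/2$. Choose $\gamma>0$ small in terms of $d$. In this proof only, set

$$K=2,\qquad t=3\gamma,\qquad N=\lceil\gamma^2\omega^2\rceil,\qquad\eta=\theta/(3\sqrt N).$$

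As $\omega$ is large, $N$ is large and $\gamma\le\sqrt N/\omega\le2\gamma$.

*The design.* Take a symmetric $N\times N$ matrix $\Xi$ with zero diagonal and off-diagonal entries $\pm1$. A *clique* is a set of $d$ indices on which all off-diagonal entries are $+1$. We can choose $\Xi$ with $\|\Xi\|\le3\sqrt N$ and at least $c_dN^d$ cliques. Indeed, for independent uniform signs the norm bound has probability tending to one [7]. The fraction of $d$-sets that are cliques lies in $[0,1]$ and has mean $2^{-\binom d2}$, so it exceeds half its mean with probability bounded away from zero.

Let $H$ consist of $\lfloor s/N\rfloor$ diagonal blocks $I+\eta\Xi$ and an identity block, and choose $X_S$ with $G_{SS}=H^{-1}$. The eigenvalues lie in $[\kappa^{-1},\kappa]$. Up to a constant, $f$ is a sum of separate terms for these blocks and for $S^c$.

As in Lemma A.5, $\|b-\beta_S^{true}\|_\infty\le1$ with probability at least $1-1/p$. Condition on such a $W$. The $b_l$ are then independent, with density $1/\omega$ on $[-2,2]$. We now work in one block.

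*Fixing the indices outside a clique.* Fix a clique $A$, and put $U=A\cup\{l\notin A:|b_l|\le2\}$. With probability at least $1/2$, we have $|U\setminus A|\le8N/\omega$, and hence $\eta|U|\le t$. In that case, the off-diagonal part of $H_{UU}$ has absolute row sums and Frobenius norm at most $t$.

Apply Lemma A.3 with $\zeta=0$. Its bound is at most $40td+1600t^2\le1/2$. So, on an event of probability at least $1/4$ determined by $b$ outside $A$, all $A$-configurations have the same part $F_0=F\setminus A$.

On this event, suppose that $\|b_A\|_\infty\le2$. Fix $F_1\subseteq A$, and minimize (A.1) subject to $F\cap A=F_1$. We claim that every minimizer lies in $U$. With $F'=F\cap U$, we have $\|(H_{F'F'})^{-1}b_{F'}\|_\infty\le4$. For $m\notin U$, it follows that

$$|b_m-H_{mF'}(H_{F'F'})^{-1}b_{F'}|\ge2-4t\ge3/2.$$

Schur complements of $H$ have norm at most $2$. By block inversion, passing from $F'$ to $F$ therefore adds at least $(9/16-1/2)|F\setminus U|$ to (A.1). This proves the claim. A minimizer is thus an $A$-configuration, and so equals $F_0\cup F_1$.

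*Two local minima.* The cost of $F_0\cup F_1$ minus that of $F_0$ is

$$\phi(F_1)=\tfrac12\tilde b_{F_1}^\top(\tilde H_{F_1F_1})^{-1}\tilde b_{F_1}-\tfrac12|F_1|,$$

where

$$\tilde b=b_A-H_{AF_0}(H_{F_0F_0})^{-1}b_{F_0},\qquad\tilde H=H_{AA}-H_{AF_0}(H_{F_0F_0})^{-1}H_{F_0A}.$$

Here $\|\tilde b-b_A\|_\infty\le4t$, and the entries of $\tilde H-H_{AA}$ have modulus at most $2t\eta$. Let $\mathscr E_A$ be the preceding event together with

$$0\le\tilde b_l-1-\eta(d-1)/2\le t\eta\qquad(l\in A).$$

These inequalities imply $\|b_A\|_\infty\le2$, and $\mathbb P[\mathscr E_A]\ge\frac14(t\eta/\omega)^d$. Expanding the inverse and using $\eta\le t$, we obtain

$$\phi(F_1)=\tfrac\eta2|F_1|(d-|F_1|)+O_d(t\eta).$$

Choose $\gamma$ so that the error is at most $\eta/8$. Then $\phi(\emptyset)=0$, $|\phi(A)|\le\eta/8$, and all other values are at least $3\eta/8$. Consequently, omitting $F_0$ and omitting $F_0\cup A$ both give $q$-optimal models in the block. One of them is optimal, and their costs differ almost surely.

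*Counting.* On $\mathscr E_A$, the set $U$ equals $\{l:|b_l|\le2\}$, and $A$ is exactly its set of $\emptyset$-undecided indices. Thus the events $\mathscr E_A$ are disjoint. Their union has probability at least

$$\tfrac14c_d(t\eta N/\omega)^d\ge\tfrac14c_d(\gamma^2\theta)^d.$$

The blocks are independent, and their number has order $\rho$. By a Chernoff bound, at least $c\rho$ blocks have two such models, with probability at least $1-e^{-c\rho}$. Choose either model in each of these blocks, and choose optimally elsewhere. All the resulting sets are $q$-optimal. Choosing the inferior model in exactly one block gives the last assertion. □

*Proof of Proposition 3.1.* For graphs of maximum degree three, it is NP-hard to approximate the independence number $\alpha$ within some fixed factor greater than one [3]. Let $\mathsf A$ be the adjacency matrix of such a graph on $s$ vertices, so that $\alpha\ge s/4$.

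Take a small rational constant $\eta$, $p=s$ and $n=s^2$. Let $X$ be $\sqrt n(I+\eta\mathsf A/2)$ with zero rows appended. Then (A1) holds for every $k$. Draw the coefficients independently and uniformly from the interval of length $\omega=\eta^2$ centered at $1-\eta/2$. Take independent Gaussian noise with $\sigma\sqrt{\ln p/n}$ a sufficiently small constant. With high probability, $b_l=1-\eta/2+O(\eta^2)$ for all $l$.

Uniformly in $F$, we have $(H_{FF})^{-1}=I+\eta\mathsf A_{FF}+O(\eta^2)$ in operator norm. If $e(F)$ counts the edges inside $F$, then (A.1) becomes

$$f(S\setminus F)-f(S)=-\tfrac\eta2\big(|F|-2e(F)\big)+O(\eta^2s).$$

Removing an endpoint of an edge inside $F$ increases $|F|-2e(F)$, so the maximum of this quantity is $\alpha$. Since $f(S)$ is computable, an estimate of $\min\mathscr Q$ within $\eta^2s$ determines $\alpha$ within a factor $1+O(\eta)$. Rounding the data to polynomially many bits does not affect this conclusion. Take $c=\eta^2$. □

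### A.2. Central lemmas and their proofs

We use the principal pivot transform of $G$ on $S$. With the indices ordered as $(S,S^c)$, define

$$M=\begin{pmatrix}H&HG_{SS^c}\\-G_{S^cS}H&G_{S^cS^c}-G_{S^cS}HG_{SS^c}\end{pmatrix},\qquad z=\begin{pmatrix}b\\X_{S^c}^\top(Y-X_Sb)/n\end{pmatrix}.$$

For any $\beta$, put $g=X^\top(Y-X\beta)/n$ and $x=(g_S,\beta_{S^c})$. Solving for $\beta_S$ gives

$$(\beta_S,g_{S^c})=z-Mx.\tag{A.2}$$

For $\beta=\beta^T$, we have $g_T=0$ and $\beta_{T^c}=0$. Writing $D=T\triangle S$, we obtain

$$x_{D^c}=0,\qquad M_{DD}x_D=z_D.\tag{A.3}$$

Note that $|M_{jm}|=|M_{mj}|$. Moreover, if $|Z\cup S|\le k$, then

$$v^\top M_{ZZ}v\ge\|v\|^2/\kappa,\qquad\|M_{ZZ}\|\le2\kappa.\tag{A.4}$$

Indeed, the symmetric part of $M_{ZZ}$ consists of a principal submatrix of $H$ and a Schur complement of $G_{Z\cup S,Z\cup S}$. Both have spectrum in $[\kappa^{-1},\kappa]$. The skew part has norm at most $\kappa$, because $G_{VS}HG_{SV}\preceq G_{VV}$ for $V=Z\setminus S$. In particular, the squares of any $k-s-1$ entries in a row or column of $M$ sum to at most $4\kappa^2$.

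Set $B_0=1$, $d_i=4\kappa^2B_i^2/t^2$ and $B_{i+1}=B_i(1+d_i)$. For $l\in S$, define $\mathcal N_0(l)=\{l\}$ and

$$\mathcal N_{i+1}(l)=\mathcal N_i(l)\cup\{j:|M_{jm}|\ge t/B_i\text{ for some }m\in\mathcal N_i(l)\},\qquad0\le i\le r.$$

Write $\mathcal N(l)=\mathcal N_{r+1}(l)$ and $B=B_{r+1}$, and take $C_0\ge B+2$. Each row or column of $M$ has at most $d_i$ entries of modulus at least $t/B_i$. By induction, $|\mathcal N_i(l)|\le B_i$, and each index belongs to at most $B_i$ of the sets $\mathcal N_i(l)$. Therefore

$$j\notin\mathcal N_{i+1}(l)\quad\Longrightarrow\quad\sum_{m\in\mathcal N_i(l)}|M_{jm}|\le t.\tag{A.5}$$

Put $\alpha_{jl}=\sum_{m\in\mathcal N(l)}|M_{jm}|$ and $\Lambda=2\kappa B$. The Cauchy–Schwarz inequality gives

$$\sum_{l\in S}\alpha_{jl}^2\le\Lambda^2\quad(j\in[p]),\qquad\sum_{j\in Z}\alpha_{jl}^2\le\Lambda^2\quad(l\in S,\ |Z|\le s).\tag{A.6}$$

Call $U\subseteq S$ *isolated* if it is empty or

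$$\sum_{l\in U}\alpha_{jl}-\max_{l\in U}\alpha_{jl}\le t\qquad\text{for every }j\in[p].\tag{A.7}$$

If $l\in U$ and $j\in\mathcal N(l)$, then $\alpha_{jl}\ge M_{jj}\ge1/\kappa>t$. For isolated $U$, this entry must be the maximum in (A.7), and so

$$\sum_{l'\in U\setminus\{l\}}\alpha_{jl'}\le t\qquad(l\in U,\ j\in\mathcal N(l)).\tag{A.8}$$

In particular, the sets $\mathcal N(l)$, $l\in U$, are then disjoint.

**Lemma A.1.** *Suppose that $\mathbb P[I\subseteq U]\le\varepsilon^{|I|}$ for all $I\subseteq S$, and that $\varepsilon\sqrt s\le t/(8\Lambda)$. Then $U$ is isolated with probability at least $1-C\varepsilon^2s$.*

*Proof.* Call an entry $\alpha_{jl}$ *large* if it exceeds $\Lambda/\sqrt s$. By (A.6), each column has fewer than $s$ large entries. Hence the squares of all large entries sum to at most $\Lambda^2s$.

Since $\mathbb E[|U|(|U|-1)]\le\varepsilon^2s^2$, we have $(|U|-1)\Lambda/\sqrt s\le t/2$ except with probability $4\Lambda^2\varepsilon^2s/t^2$. On this event, entries that are not large contribute at most $t/2$ to the left side of (A.7).

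Suppose that row $j$ still violates (A.7). Its two greatest entries in $U$, say $\alpha_{jl}\ge\alpha_{jm}=:u$, are then large, and

$$u+\sum_{i\in U\setminus\{l,m\}:\ \alpha_{ji}\le u}\alpha_{ji}>t/2.$$

Fix $j,l,m$. By Markov's inequality, the probability that $l,m\in U$ and that this inequality holds is at most

$$e^{1-t/(2u)}\,\mathbb E\Big[\mathbf 1_{l,m\in U}\prod_{i\ne l,m:\ \alpha_{ji}\le u}\big(1+\mathbf 1_{i\in U}(e^{\alpha_{ji}/u}-1)\big)\Big].$$

Expand the product. Using $e^v-1\le2v$ on $[0,1]$ and $\sum_i\alpha_{ji}\le\Lambda\sqrt s$, we bound this by

$$\varepsilon^2\exp\Big(1-\frac t{2u}+\frac{2\varepsilon\Lambda\sqrt s}u\Big)\le\varepsilon^2e^{1-t/(4u)}\le C\varepsilon^2u^4\le C\varepsilon^2\alpha_{jl}^2\alpha_{jm}^2.$$

Summing first over $l$ and then over the large entries $(j,m)$ gives $C\Lambda^4\varepsilon^2s$. □

**Lemma A.2.** *Suppose that $p\ge3\kappa$, that $\|z_{S^c}\|_\infty\le t$, and that an isolated set $U$ contains $\{l\in S:|b_l|\le K\}$. If $T$ is swap-stable and $|T\cup S|\le k$, then $T\subseteq S$, and $|b_l|\le K$ for every $l\in S\setminus T$.*

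*Proof.* Let $D$ and $x$ be as in (A.3), and put $\eta=3t\sqrt r\le1/(8\kappa^2)$. Adding $j\in S\setminus T$ lowers the loss by at least $x_j^2/(2\kappa)$. Deleting $j\in T\setminus S$ raises it by at most $\kappa x_j^2/2$. Stability therefore gives

$$x_j^2\le2\kappa\quad(j\in D\cap S),\qquad x_j^2\ge\frac1{2\kappa}\quad(j\in D\setminus S).\tag{A.9}$$

*Step 1: $D$ splits into small clusters.* For $Z\subseteq D$, put $\mathfrak m(Z)=\sum_{j\in Z}(1+x_j^2)$. Call $l\in U$ *light* if $\mathfrak m(D\cap\mathcal N(l))\le r$, and *heavy* otherwise.

For light $l$, one of the $r+1$ shells $\mathcal N_{i+1}(l)\setminus\mathcal N_i(l)$ misses $D$. Choose such an $i$, and set $D_l=D\cap\mathcal N_i(l)$. By (A.5),

$$\sum_{m\in D_l}|M_{jm}|\le\min(t,\alpha_{jl})\qquad(j\in D\setminus D_l).$$

Let $Z=D\setminus\bigcup_{l\text{ light}}D_l$, $F=Z\cap S$ and $V=Z\setminus S$. Since $|x_m|\le\sqrt r$ on each $D_l$, (A.3) and (A.7) give

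$$|(M_{ZZ}x_Z)_j-z_j|\le2t\sqrt r\qquad(j\in Z).\tag{A.10}$$

The rows in $V$, together with (A.4) and (A.9), yield

$$\frac{\|x_V\|}\kappa\le\|M_{VV}x_V\|\le\eta\sqrt{|V|}+2\kappa\|x_F\|\le\frac{\|x_V\|}{2\kappa}+2\kappa\sqrt{2\kappa|F|}.$$

Thus $\|x_V\|^2\le32\kappa^5|F|$, and

$$\mathfrak m(Z)\le(1+2\kappa)(|F|+\|x_V\|^2)\le100\kappa^6|F|.\tag{A.11}$$

The rows of (A.10) in $F$ now give

$$K\sqrt{|F\setminus U|}\le\|z_F\|\le2\kappa\|x_Z\|+\sqrt{|F|}\le21\kappa^4\sqrt{|F|}.$$

Hence $|F|\le2|F\cap U|$. Every index of $F\cap U$ is heavy, because a light $l\in D$ belongs to $D_l$. If there are $h$ heavy indices, (A.11) gives $\mathfrak m(Z)\le rh$.

For heavy $l$, however, the sets $D\cap\mathcal N(l)$ are disjoint subsets of $Z$, each with $\mathfrak m>r$. Thus $h=0$ and $Z=\emptyset$. In other words, $D$ is the disjoint union of the sets $D_l$, $l\in U$, and $\mathfrak m(D_l)\le r$ for each of them.

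*Step 2: only weak signals are omitted.* Let $j\in D\cap S$, so that $b_j=(Mx)_j$. The cluster attaining the maximum in (A.7) contributes at most $2\kappa\sqrt r$ in modulus, by (A.4). All other clusters together contribute at most $t\sqrt r$. So $|b_j|\le3\kappa\sqrt r\le K$. In particular $j\in U$, and disjointness gives $D_l\cap S\subseteq\{l\}$.

*Step 3: a swap removes any null variable.* Suppose that $V_l:=D_l\setminus S$ is nonempty. Put $T''=(T\setminus V_l)\cup\{l\}$, so that $D'':=T''\triangle S=D\setminus D_l$. Let $x''$ and $g''$ correspond to $\beta^{T''}$. By (A.3),

$$M_{D''D''}(x''-x)_{D''}=M_{D''D_l}x_{D_l}.$$

By (A.8), the right side has $\ell_1$-norm at most $t\|x_{D_l}\|_1\le tr$. Hence $\|x''\|_\infty\le\sqrt r+\kappa tr\le2\sqrt r$. For $j\in V_l$, (A.2) and (A.8) then give $|g''_j|\le t+2t\sqrt r\le\eta$.

Since $g''$ vanishes on $T''$, expanding the loss at $\beta^{T''}$ and using (A.9) gives

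$$\mathscr L(\beta^T)-\mathscr L(\beta^{T''})\ge\sum_{j\in V_l}\Big(\frac{x_j^2}{2\kappa}-\eta|x_j|\Big)\ge\sum_{j\in V_l}\frac{x_j^2}{4\kappa}\ge\frac1{8\kappa^2}.$$

For any $j\in V_l$, the neighbor $T'=(T\setminus\{j\})\cup\{l\}$ contains $T''$ and has $|T'|\le|T|$. Thus $f(T')\le f(T)-1/(8\kappa^2)<f(T)-p^{-2}$, contradicting stability. □

The last central lemma holds for arbitrary $K\ge1$, $0<t\le1/(20\kappa)$ and $\zeta\ge0$. Fix a set $U$ such that $H_{UU}$ has spectrum in $[\kappa^{-1},\kappa]$. For $F\subseteq U$, $b'\in\mathbb R^U$ and $l\in U$, write $F^-=F\setminus\{l\}$ and define

$$\mu_l=H_{lF^-}(H_{F^-F^-})^{-1}b'_{F^-},\qquad\nu_l=\big(H_{ll}-H_{lF^-}(H_{F^-F^-})^{-1}H_{F^-l}\big)^{1/2}.\tag{A.12}$$

Then $\nu_l^2\in[\kappa^{-1},\kappa]$. For $A\subseteq U$, call $(F,b')$ an *$A$-configuration* if $b'=b$ on $U\setminus A$, $|b'_m|\le K$ for all $m\in F$, and every $l\in U\setminus A$ satisfies

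$$|b_l-\mu_l|\le\nu_l+\zeta\ \text{ if }l\in F,\qquad|b_l-\mu_l|\ge\nu_l-\zeta\ \text{ if }l\notin F.\tag{A.13}$$

An index $l\in U\setminus A$ is *$A$-undecided* if two $A$-configurations disagree on whether $l\in F$. The family of $A$-configurations depends only on $b_{U\setminus A}$, and it grows with $A$.

**Lemma A.3.** *Suppose that the off-diagonal part $E$ of $H_{UU}$ has absolute row sums at most $t$. Suppose also that each $b_l$, $l\in U\setminus A$, has density at most $1/(2K)$ on $[-K,K]$, given the other entries of $b_U$. Then*

$$\mathbb P[\text{some index is }A\text{-undecided}]\le4\zeta|U|+20\kappa t|A|+400\kappa^2\|E\|_F^2.$$

*Proof.* Let $R$ have entries $\kappa|E_{lm}|$, and put $J=\sum_{i\ge1}R^i$ and $\Psi=5J$. The matrix $\Psi$ is symmetric and nonnegative. Its row sums are at most $10\kappa t\le1/2$, and $\|\Psi\|_F\le10\kappa\|E\|_F$.

*Step 1: sensitivity of the thresholds.* The Neumann series gives

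$$\mu_l=\sum_{i\ge1}(-1)^{i-1}\sum_{j_1,\dots,j_i\in F^-}\frac{E_{lj_1}}{H_{j_1j_1}}\cdots\frac{E_{j_{i-1}j_i}}{H_{j_ij_i}}\,b'_{j_i}.$$

The same series with $E_{j_il}$ in place of $b'_{j_i}$ represents $H_{ll}-\nu_l^2$.

Suppose that two configurations agree, in membership and in value, outside $A'\cup\{l\}$. Walks that avoid $A'$ contribute equally to both. Walks that visit $A'$ have total $R$-weight at most $2w$, where $w=\sum_{m\in A'}J_{lm}$. Thus $\mu_l$ changes by at most $4Kw$, and $\nu_l^2$ by at most $4tw$. Since $\nu_l\ge\kappa^{-1/2}$, each threshold $\mu_l\pm\nu_l$ changes by at most $5Kw$.

*Step 2: a recursion.* Let $\pi(l,A)$ be the probability that $l$ is $A$-undecided. Let $A'$ consist of $A$ and all $(A\cup\{l\})$-undecided indices. Over all $(A\cup\{l\})$-configurations, the two thresholds range within intervals $I_+$ and $I_-$, each of length at most $K\sum_{m\in A'}\Psi_{lm}$. Neither $A'$ nor these intervals depend on $b_l$.

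Suppose that $l$ is $A$-undecided. The two configurations that witness this are also $(A\cup\{l\})$-configurations. Applying (A.13) to them shows that $b_l$ lies in $[-K,K]$ and within $\zeta$ of $I_+$ or $I_-$. Integrating over $b_l$ first, we obtain

$$\pi(l,A)\le2\zeta+\sum_{m\in A}\Psi_{lm}+\sum_{m\notin A\cup\{l\}}\Psi_{lm}\,\pi(m,A\cup\{l\}).$$

The same inequality holds with any superset of $A$ in place of $A$.

*Step 3: summation.* Iterating the recursion gives

$$\pi(l,A)\le\sum_{l=l_0,\dots,l_i}\ \prod_{h=1}^i\Psi_{l_{h-1}l_h}\ \Big(2\zeta+\sum_{m\in A}\Psi_{l_im}+\sum_{h<i}\Psi_{l_il_h}\Big),$$

where the sum runs over self-avoiding paths in $U\setminus A$ of length $i\ge0$. Now sum over $l$. The first term contributes at most $4\zeta|U|$. By symmetry of $\Psi$, the second contributes at most

$$|A|\sum_{i\ge1}(10\kappa t)^i\le20\kappa t|A|.$$

The third describes a path followed by a closed walk of length at least two. It contributes at most

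$$\sum_{h\ge0}\sum_{l,m}(\Psi^h)_{lm}\sum_{i\ge2}(\Psi^i)_{mm}\le2\sum_{i\ge2}\operatorname{tr}\Psi^i\le4\|\Psi\|_F^2\le400\kappa^2\|E\|_F^2.$$

A union bound completes the proof. □

### A.3. Additional lemmas

**Lemma A.4.** *If $aG_{jj}<1$ for all $j$, then $\min\mathscr Q=\min f$. Every minimizer of $\mathscr Q$ is a least squares fit on its support, and that support minimizes $f$. Conversely, if $T$ minimizes $f$, then $\beta^T$ minimizes $\mathscr Q$.*

*Proof.* As observed in [11, 13], $\mathscr Q$ is strictly concave in each coordinate on $[0,a\lambda]$ and on $[-a\lambda,0]$. An entry in the interior of either interval can be moved to an endpoint with a strict decrease of $\mathscr Q$. If $\beta$ has no such entry, then

$$\mathscr Q(\beta)=\mathscr L(\beta)+\|\beta\|_0/2\ge f(\operatorname{supp}\beta).$$

Since $\mathscr Q(\beta^T)\le f(T)$ for every $T$, all the claims follow. □

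**Lemma A.5.** *Let $\Pi_T$ be the projection onto the span of $X_T$. Under (A1), (A2) and (3.1), the event $\mathscr E$ on which*

$$\|b-\beta_S^{true}\|_\infty\le1,\quad\|z_{S^c}\|_\infty\le t,\quad\|X^\top W/n\|_\infty\le\tfrac12,\quad\|\Pi_TW\|^2\le\tfrac12n|T|\ \text{ for all }T$$

*depends only on $W$ and has probability at least $1-1/p$.*

*Proof.* We have $b-\beta_S^{true}=HX_S^\top W/n$ and $z_{S^c}=X_{S^c}^\top(I-\Pi_S)W/n$. The first three conditions therefore concern $2p$ linear forms in $W$, each of norm at most $\sqrt{\kappa/n}$. They fail with probability at most $4p\exp(-nt^2/(2\kappa\sigma^2))$.

The unit sphere of a space of dimension at most $m$ has a $\frac12$-net of size at most $5^m$. Hence the last condition fails with probability at most $2\sum_{m\ge1}(5p)^m\exp(-nm/(16\sigma^2))$. Since $n/\sigma^2\ge C_0^2\ln p$, the total is at most $1/p$ for large $C_0$. □

**Lemma A.6.** *On $\mathscr E$, every $T$ satisfies $f(T)\ge\mathscr L(\beta^{true})+(|T|-s)/4$. If $k\ge8s$ and $f(T)\le\mathscr Q(\beta^{true})+k/8$, then $|T\cup S|\le k$.*

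*Proof.* The first claim follows from

$$\mathscr L(\beta^T)\ge\mathscr L(\beta^{T\cup S})=\mathscr L(\beta^{true})-\frac{\|\Pi_{T\cup S}W\|^2}{2n}\ge\mathscr L(\beta^{true})-\frac{|T|+s}4.$$

Since $\mathscr Q(\beta^{true})\le\mathscr L(\beta^{true})+s/2$, the sub-level condition gives $|T|\le3s+k/2$. □

**Lemma A.7.** *On $\mathscr E$, if $k\ge(36\kappa^2+1)s$, the set $T$ in Step 1 of swap search satisfies $f(T)\le\mathscr L(\beta^{true})+Cs$.*

*Proof.* We follow [4]. Optimality of the Lasso shows that $\Delta=\beta^{Lasso}-\beta^{true}$ satisfies

$$\Delta^\top G\Delta+\|\Delta_{S^c}\|_1\le3\|\Delta_S\|_1.$$

Split $S^c$ into groups of size $k-s$, in decreasing order of $|\Delta_j|$. Let $Z$ be the union of $S$ and the first group. The Euclidean norms of $\Delta$ on the other groups sum to at most $\|\Delta_{S^c}\|_1/\sqrt{k-s}\le\|\Delta_Z\|/(2\kappa)$. By (A1) and the triangle inequality,

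$$\|\Delta_Z\|^2/(4\kappa)\le\Delta^\top G\Delta\le3\sqrt s\,\|\Delta_Z\|.$$

Thus $\|\Delta\|\le24\kappa\sqrt s$, and $|T|\le s+\|\Delta\|^2\le Cs$.

Let $v$ agree with $\beta^{true}$ on $S\setminus T$ and vanish elsewhere. Then $\|v\|\le\sqrt s+\|\Delta\|$. Since $\beta^{true}-v$ is supported in $T$,

$$f(T)\le\mathscr L(\beta^{true})+\tfrac12\sqrt s\,\|v\|+\tfrac\kappa2\|v\|^2+\tfrac12|T|\le\mathscr L(\beta^{true})+Cs.\qquad\square$$
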